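# Two-Sided Kernel Renormalization in Globally Gated Deep Linear Networks with Any Number of Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sompolinsky described Bayesian learning in globally gated deep linear networks (GGDLNs) by a renormalized kernel. Their saddle-point calculation takes the sample size $P$ proportional to the width $N$ and keeps the number of gates $M$ fixed. We remove the restriction on $M$. At every fixed depth $L$ and positive temperature, we prove a variational formula for the free energy that holds for any number of gates, any input dimension and arbitrary bounded data. The kernel is now renormalized from both the readout side and the input side. The same formula governs errors averaged over a test set. We also locate the boundary of the original theory. It is exact when either $M^L$ or the largest eigenvalue of the input kernel is $o(N)$, and it can fail when both are arbitrarily small multiples of $N$. For $P/N$ bounded below one and a well-conditioned infinite-width kernel, the free energy formula extends to zero temperature.

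## 1 Introduction

When the training set is as large as the hidden layers, a Bayesian network is no longer described by its infinite-width Gaussian process (GP). In deep linear networks the correction rescales the kernel [2], and an exact finite-size solution is known [3]. GGDLNs [1] are nonlinear in their input, and there the correction changes the shape of the kernel through matrix order parameters. Related theories exist for convolutions [5] and attention [6], and an approximate one for deep nonlinear networks [7].

These theories keep the order parameters small compared with the width. The closest rigorous work we know is that of Bassetti et al. [4]. They write the prior of multi-output and convolutional linear networks as a Wishart mixture, assuming the width exceeds the size of the mixing matrices. Their large deviation results, like those of [8], keep the data set fixed. In a GGDLN the largest order parameter has size $M^L\times M^L$, and [1] names this growth as a limitation. Once $M^L>N$, the corresponding Wishart matrix is singular and Laplace's method does not apply.

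We solve the model without restricting $M$. We first state the free energy and determine when it reduces to that of [1]. We then derive the test error. The proofs are in the Supplementary Information (SI). They use the Wishart representation of [2, 4] and the principle, from nonlinear large deviations [10–12], that a mean-field formula holds when the relevant directions have small Gaussian width. The main new step compares covariances that are far apart in operator norm but agree in all directions relevant to the remaining layers.

## 2 Globally gated deep linear networks

**Network.** Let $g(x)\in\mathbb R^M$ be the fixed gates and $\sigma^2$ the prior variance. Put
$$g_0(x)=\sigma x/\sqrt{N_0}\in\mathcal H_0=\mathbb R^{N_0},\qquad g_k(x)=\sigma g(x)/\sqrt M\in\mathcal H_k=\mathbb R^M\quad(1\le k\le L).$$
For $h\in\mathcal H_k$ write $G_k(h)=\sum_m h_mG_k^m$. The matrices $G_k^m$ have independent $\mathcal N(0,1/N)$ entries. They are $N\times1$ for $k=0$, $1\times N$ for $k=L$, and $N\times N$ otherwise. The network is
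$$f(x)=\sqrt N\,G_L(g_L(x))\cdots G_0(g_0(x))=\sqrt N\,\langle\hat c,\phi(x)\rangle,\qquad \phi=g_L\otimes\cdots\otimes g_0 .$$
The effective weight $\hat c\in\mathcal H=\mathcal H_L\otimes\cdots\otimes\mathcal H_0$ is a Gaussian tensor train, as in [9].

Set $\mathcal A_k=\mathcal H_L\otimes\cdots\otimes\mathcal H_k$ and $\mathcal B_k=\mathcal H_{k-1}\otimes\cdots\otimes\mathcal H_0$, with empty products equal to $\mathbb R$. For $c\in\mathcal H$, let $c_{[k]}$ be $c$ viewed as a matrix from $\mathcal B_k$ to $\mathcal A_k$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

**Posterior.** The data are $(x^\mu,Y^\mu)_{\mu\le P}$. Let $\Phi$ have rows $\phi(x^\mu)$, so that $K_{GP}=\Phi\Phi^\top$. The input kernel $K_0$ is the Gram matrix of the vectors $g_0(x^\mu)$. The posterior at temperature $T$ has partition function
$$Z=T^{-P/2}\,\mathbb E\exp\Big(-\frac1{2T}\sum_\mu(f(x^\mu)-Y^\mu)^2\Big).$$
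We fix $L$, $T>0$ and $b\ge1$, let $N\to\infty$, and assume
$$P\le bN,\qquad |Y|^2\le bN,\qquad |g_k(x^\mu)|\le b.\tag{1}$$
The data, $M$ and $N_0$ may otherwise depend on $N$ arbitrarily.

**One-sided theory.** Write $\psi(U)=\operatorname{Tr}(U-I)-\log\det U$ and $\Sigma*U=\Sigma^{1/2}U\Sigma^{1/2}$. After rescaling by $\sigma^2$, dropping a constant and restoring $T$, the Hamiltonian of [1] is
$$H_{LS}=\frac N2\sum_{k=1}^L\psi(U_k)+\frac12Y^\top(\tilde K+T)^{-1}Y+\frac12\log\det(\tilde K+T).$$
Here $U_k\succ0$ acts on $\mathcal A_k$, $Q_{L+1}=1$, $Q_k=(Q_{k+1}\otimes I)*U_k$, and $\tilde K=\Phi(Q_1\otimes I)\Phi^\top$.

## 3 Two-sided kernel renormalization theory

**Dominant directions.** Choose subspaces $\mathcal S_k\subset\mathcal H_k$ for $k<L$, and set $\mathcal S_L=0$. Let $\pi_k$ project onto $\mathcal S_k^\perp$. Define $\mathcal F_0=\mathbb R$ and $\mathcal F_{k+1}=\mathcal S_k\otimes\mathcal F_k$. Put $n_k=\dim\mathcal F_k$, $n=\max_kn_k$, and
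$$\gamma=\max_{k<L,\ n_k>0}\Big\|\sum_\mu\pi_kg_k(x^\mu)\,g_k(x^\mu)^\top\pi_k\Big\|.$$
We call $\mathcal S$ *admissible* if
$$n^2\log N=o(N)\qquad\text{and}\qquad\min(M^L,\gamma)=o(N).$$

Admissible subspaces always exist. Let $\mathcal S_k$ be spanned by the top $r$ eigenvectors of $\sum_\mu g_k(x^\mu)g_k(x^\mu)^\top$, or be all of $\mathcal H_k$ if $\dim\mathcal H_k\le r$. Then $n\le r^L$ and $\gamma\le b^2P/r$, so any sufficiently slow $r\to\infty$ works.

**Hamiltonian.** The order parameters are $\omega=(U,V,c)$. For $1\le k\le L$, the matrix $U_k\succ0$ acts on $\mathcal A_k$ and $V_k\succ0$ acts on $\mathcal F_k$. The vector $c$ lies in $\mathcal H$. Starting from $R_0=Q_{L+1}=1$, define
$$R_k=(I_{\mathcal S_{k-1}}\otimes R_{k-1})*V_k,\qquad Q_k=(Q_{k+1}\otimes I)*U_k+c_{[k]}R_k^{-1}c_{[k]}^\top .$$
Both $R_k$ and $R_k^{-1}$ are extended by zero from $\mathcal F_k$ to $\mathcal B_k$. The spaces $\mathcal C_k=\mathcal A_{k+1}\otimes\mathcal S_k^\perp\otimes\mathcal F_k$, for $0\le k\le L$, decompose $\mathcal H$ orthogonally. Hence
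$$D=\sum_{k=0}^LQ_{k+1}\otimes\pi_k\otimes R_k$$
is positive definite. With $\tilde K=\Phi D\Phi^\top$, set
$$H(\omega)=\frac N2\Big[\sum_{k=1}^L\big(\psi(U_k)+\psi(V_k)\big)+c^\top D^{-1}c\Big]+\frac{|Y-\sqrt N\Phi c|^2}{2T}+\frac12\log\det(\tilde K+T).$$

**Theorem 1.** *Under (1), for every admissible $\mathcal S$,*
$$-\log Z=\min_\omega H(\omega)+o(N).$$
*The error is uniform in the data, and depends on $M$ and $N_0$ only through the two admissibility conditions.*

For one hidden layer, the kernel between inputs $x$ and $x'$ is
$$(g_1^\top Q_1g_1')(g_0^\top\pi_0g_0')+(g_1^\top g_1')(g_0^\top R_1g_0').$$
The first term is the shape renormalization of [1], acting on the bulk of the input. The second renormalizes the dominant input directions. The two are coupled through $c$.

**Range of the one-sided theory.** Take all $\mathcal S_k=0$. Then $\gamma=\|K_0\|$ and $D=Q_1\otimes I$, and minimizing $H$ over $c$ gives $H_{LS}$.

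**Corollary 2.** *If $\min(M^L,\|K_0\|)=o(N)$, then $-\log Z=\min H_{LS}+o(N)$.*

Thus, when no input direction dominates, the formula of [1] survives even for $M^L\gg N$. The hypothesis cannot be relaxed to a small multiple of $N$.

**Proposition 3.** *For every $L$, $T>0$ and $\varepsilon>0$, there are $\kappa>0$ and data satisfying (1), with $M^L\le\varepsilon N$ and $\|K_0\|\le\varepsilon N$, such that $-\log Z\le\min H_{LS}-\kappa N$ for all large $N$.*

**Zero temperature.** At $T=0$, define $Z$ as its limit for $T\downarrow0$. In $H$, replace the squared error by the constraint $\sqrt N\Phi c=Y$.

**Theorem 4.** *If also $P\le(1-1/b)N$ and $K_{GP}\succeq I/b$, then Theorem 1 and Corollary 2 hold at $T=0$.*

Some such restriction is necessary. With $L=N_0=1$, one-hot gates, $Y=0$ and $P\ge N$, the zero-temperature $Z$ is a multiple of $\mathbb E(\chi_N^2)^{-P/2}=\infty$.

## 4 Generalization

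Take $P_t\le bN$ test inputs obeying the bounds in (1), with feature matrix $\Phi_t$ and network outputs $f_t\in\mathbb R^{P_t}$. Let $\nu_\omega$ be the Gaussian law with mean $\sqrt N\Phi_tc$ and covariance
$$\Xi_\omega=\Phi_t(D^{-1}+\Phi^\top\Phi/T)^{-1}\Phi_t^\top .$$
This is the GP posterior covariance of the renormalized kernel. We consider test statistics $F:\mathbb R^{P_t}\to\mathbb R$ satisfying
$$|F(v+\Phi_tw+e)-F(v)|\le bN^{-1/2}\big(|w|+|\Phi w|+|e|\big)\quad\text{for all }v,w,e.\tag{2}$$

**Theorem 5.** *Let $T>0$, and let $\mathcal S$ be admissible for the training and test inputs together. For every $\eta>0$ there is $\kappa>0$ such that, for large $N$, the following has posterior probability at least $1-e^{-\kappa N}$: some $\omega$ satisfies*
$$H(\omega)\le\min H+\eta N\qquad\text{and}\qquad\Big|F(f_t)-\int F\,d\nu_\omega\Big|\le\eta .$$

For $\mathcal S=0$, the optimal $c$ given $U$ is kernel regression with $\tilde K$, which is the predictor of [1]. The following two examples take $P_t\asymp N$ and $b$ large enough.

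**Squared error.** If $|\Phi_tw|\le C(|w|+|\Phi w|)$ for all $w$, then the root mean squared test error satisfies (2). By the Gaussian Poincaré inequality, the square of its $\nu_\omega$-mean is bias plus variance,
$$P_t^{-1}\big(|\sqrt N\Phi_tc-Y_t|^2+\operatorname{Tr}\Xi_\omega\big),$$
up to $O(1/N)$.

**Independent samples.** Let $P_t=P$, with all inputs drawn independently from one distribution obeying (1). Symmetrization and contraction [13] give
$$\mathbb E\sup_{|w|\le1}\big(\|\Phi_tw\|_{\ell^1}-\|\Phi w\|_{\ell^1}\big)\le C\sqrt P.$$
By Markov's inequality, with probability arbitrarily close to one, (2) holds for every test average of 1-Lipschitz losses. No spectral assumption is needed.

## 5 Discussion

A GGDLN at proportional width has an exact variational description for any number of gates. Departures from the theory of [1] require both many gating paths and dominant input directions. Inputs with a common mean of order one have $\|K_0\|\asymp P$, so for such data the input-side parameters can matter once $M$ reaches order $N^{1/L}$.

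The depth is fixed throughout, and we give no rate for the $o(N)$ error. We do not claim that $H$ has a unique minimizer. Theorem 5 concerns test averages at positive temperature, not individual test points. Growing depth, and zero temperature with $P>N$, are not covered.

# Supplementary Information

## A Derivation of the two-sided theory

### A.1 Conventions and tools

The letter $B$ denotes an arbitrary large constant. The letter $C$ denotes constants depending on $L,T,b$ and the fixed bounds in force, including $B$. All $o(\cdot)$ terms are uniform over objects obeying those bounds.

If $\psi(U)\le B$, then $C^{-1}\preceq U\preceq C$ and $|U-I|\le C$. Suppose the bracket in $H$ is bounded. A downward induction on $k$ then gives $|c|\le C$ and $C^{-1}\preceq Q_k,R_k,D\preceq C$, with $R_k$ taken on $\mathcal F_k$. Since $H(I,I,0)\le CN$ and $\log\det(\tilde K+T)\ge P\log T$, these bounds hold whenever $H\le\inf H+N$. In particular the minimum is attained.

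We use the following standard facts [13–15].

* **Isoperimetry.** If a set has $\mathcal N(0,I/N)$-measure at least $1/2$, its $\sqrt{2B}$-neighborhood has measure at least $1-e^{-BN}$. Lipschitz functions concentrate accordingly.
* **Comparison.** The mean of a seminorm of a centered Gaussian vector increases with the covariance.
* **Shift.** For $\xi\sim\mathcal N(0,I/N)$ and a symmetric set $\mathcal X$, we have $\mathbb P(\xi\in z+\mathcal X)\ge e^{-N|z|^2/2}\,\mathbb P(\xi\in\mathcal X)$.
* **Dual Sudakov.** For a seminorm $p$ and standard Gaussian $\xi$, the Euclidean unit ball is covered by $\exp(C(\mathbb Ep(\xi)/\eta)^2)$ $p$-balls of radius $\eta$.
* **Maurey.** A point in the convex hull of vectors of norm at most $\rho$ is within $\rho/\sqrt m$ of an average of $m$ of them.
* **Cramér.** For $m$ independent standard Gaussian vectors and a closed convex set $\mathcal X$, we have $\mathbb P(m^{-1}\sum\xi_i\xi_i^\top\in\mathcal X)\le\exp(-m\inf_{\mathcal X}\psi/2)$.

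### A.2 An exact recursion

Fix $V$, and put $T_1=T/(L+1)$ and $y=Y/\sqrt N$. For $Q\succeq0$ on $\mathcal A_{k+1}$ and $\zeta=(z,e)\in\mathcal H\times\mathbb R^P$, define
$$D_k(Q)=Q\otimes\pi_k\otimes R_k,\qquad\Gamma_k(Q)=\Phi D_k(Q)\Phi^\top+T_1I,$$
$$c_k(Q,\zeta)=D_k(Q)^{1/2}z,\qquad u_k(Q,\zeta)=\Phi c_k(Q,\zeta)+\sqrt{T_1}\,e .$$
Given inputs $(U_k,\zeta_k)$, start from $Q_{L+1}=1$ and compute, for $k=L,\dots,0$,
$$c_k=c_k(Q_{k+1},\zeta_k),\qquad u_k=u_k(Q_{k+1},\zeta_k),\qquad W_k=(Q_{k+1}\otimes I)*U_k,$$
$$Q_k=W_k+(c_{\ge k})_{[k]}R_k^{-1}(c_{\ge k})_{[k]}^\top,\qquad c_{\ge k}=\sum_{j\ge k}c_j .$$
All terms involving $U_k,W_k,Q_k$ are omitted at $k=0$, here and below.

A run with deterministic inputs is a *path*, with cost $J=\frac12\sum\psi(U_k)+\frac12\sum|\zeta_k|^2$. The *chain*, marked by hats, is the run with independent random inputs: $\hat\zeta_k\sim\mathcal N(0,I/N)$, and $\hat U_k$ a sum of $N-n_k$ outer products $\xi\xi^\top$ of independent $\mathcal N(0,I/N)$ vectors.

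**Lemma 1.** *The network defines independent Wishart matrices $\hat V_k$ on $\mathcal F_k$, with $N$ degrees of freedom and mean $I$. Given $\hat V=V$, the effective weight has the law of $\sum_k\hat c_k$.*

*Proof.* Define linear maps $\mathsf A_k$ on $\mathcal A_k$ and $\mathsf B_k$ on $\mathcal B_k$ by $\mathsf A_{L+1}=\mathsf B_0=1$ and
$$\mathsf A_k(a\otimes h)=G_k(h)^\top\mathsf A_{k+1}a,\qquad\mathsf B_{k+1}(h\otimes v)=G_k(h)\mathsf B_kv .$$
Then $\hat c_{[k]}=\mathsf A_k^\top\mathsf B_k$. Let $\mathcal I_k=\mathsf B_k\mathcal F_k$. Split the tensor $G_k$ into three blocks, according to whether its gate and input indices lie in
$$\mathcal S_k\otimes\mathcal I_k,\qquad\mathcal S_k^\perp\otimes\mathcal I_k,\qquad\text{or}\qquad\mathcal H_k\otimes\mathcal I_k^\perp .$$

Reveal the first blocks in increasing order of $k$. The restriction of $\mathsf B_{k+1}$ to $\mathcal F_{k+1}$ has independent $\mathcal N(0,I\otimes R_k/N)$ rows. Its Gram matrix is therefore $R_{k+1}=(I\otimes R_k)*\hat V_{k+1}$. The second and third blocks remain independent Gaussians.

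Reveal these in decreasing order of $k$, and put $\hat Q_k=\mathsf A_k^\top\mathsf A_k$. The second block gives the $\mathcal C_k$-component of $\hat c$, which is centered Gaussian with covariance $D_k(\hat Q_{k+1})/N$. The third gives the $N-n_k$ rows of $\mathsf A_k$ along $\mathcal I_k^\perp$, which are independent $\mathcal N(0,\hat Q_{k+1}\otimes I/N)$ vectors. The rows along $\mathcal I_k$ contribute $\hat c_{[k]}R_k^{-1}\hat c_{[k]}^\top$ to $\hat Q_k$. This involves only $\hat c_{\ge k}$, because $\mathcal A_k\otimes\mathcal F_k=\bigoplus_{j\ge k}\mathcal C_j$. ∎

Densities on $\mathbb R^P$ are taken with respect to $(N/2\pi)^{P/2}du$. Then $Z=\mathbb E\,Z(\hat V)$, where $Z(V)$ is the density of $\sum\hat u_k$ at $y$. An event of probability $p$ contributes at most $T^{-P/2}p$ to $Z$ or to $Z(V)$, up to a factor $e^{CN}$ independent of $B$ if it also involves the noise variables.

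For a path with $\sum u_k=y$, put $c=\sum c_k$. Then $\sum_k\Gamma_k(Q_{k+1})=\tilde K+T$, and Cauchy–Schwarz gives
$$2J\ge\sum\psi(U_k)+c^\top D^{-1}c+|y-\Phi c|^2/T.\tag{3}$$
Every $(U,c)$ arises from a path attaining equality. Consequently
$$h(V):=\min_{U,c}H-\frac N2\sum\psi(V_k)=\min_{\text{paths}:\ \sum u_k=y}\Big[NJ+\tfrac12\log\det(\tilde K+T)\Big].$$
From now on, $\sum\psi(V_k)$ is bounded. Our aim is to prove $Z(V)=e^{-h(V)+o(N)}$.

### A.3 Directions relevant to the remaining layers

Put $a_k^\mu=g_L(x^\mu)\otimes\cdots\otimes g_k(x^\mu)$, and let $\mathcal A_k^*$ be the span of these vectors. Then $\dim\mathcal A_k^*\le P$ and $\mathcal A_k^*\subset\mathcal A_{k+1}^*\otimes\mathcal H_k$. Call $Q\succeq0$ *tame* if its compression to $\mathcal A_k^*$ has norm at most $C$.

All $\hat Q_k$ are tame with probability at least $1-e^{-BN}$. Indeed, given tameness at earlier steps, the compression of $\hat Q_k$ is built from finitely many conditionally Gaussian matrices with $O(N)$ rows and columns and covariance $\preceq CI/N$. A net argument bounds their norms.

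Let $E_k=D_k(I)^{1/2}$, and fix unit vectors $o_k\in\mathcal B_k$. Starting from $\mathcal T_0=\mathcal Y_0=\mathcal L_0=\{0\}$, define
$$\begin{aligned}
\mathcal O_k&=\{E_k\Phi^\top t:\ t^\top\Gamma_k(I)t\le1\},\\
\mathcal T_{k+1}&=\mathcal T_k\cup(\mathcal Y_k\otimes o_k)\cup E_k\mathcal L_k\cup\mathcal O_k,\\
\mathcal Y_k&=\{\tau_{[k]}v:\ \tau\in\mathcal T_k,\ |v|\le1\},\\
\mathcal L_k&=\mathcal L_{k-1}\cup\{\tau_{[k]}X:\ \tau\in\mathcal T_k,\ X\in\mathcal B_k\otimes\mathcal F_k,\ |X|\le1\},
\end{aligned}$$
up to level $L$. By induction, $\mathcal T_k$ and $\mathcal L_k$ are bounded symmetric subsets of $\mathcal A_k^*\otimes\mathcal B_k$. For symmetric $\Delta$ on $\mathcal A_k$ and $c\in\mathcal H$, define the seminorms
$$\|\Delta\|_k=\sup_{\tau,\tau'\in\mathcal T_k}|\tau^\top(\Delta\otimes I)\tau'|,\qquad|c|_k=\sup_{\ell\in\mathcal L_k}|\langle\ell,c\rangle| .$$

Two runs are *$\delta$-close at level $k$* if $\|W_k-W_k'\|_k\le\delta$ and $|c_k-c_k'|_k\le\delta$. For $\tau\in\mathcal T_k$, the restriction of $\tau_{[k]}^\top c_{[k]}$ to $\mathcal F_k$ has Frobenius norm at most $|c|_k$. Also $|c|_k$ increases with $k$. Hence, if one run is a path of bounded cost and $\delta\le1$,
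$$\delta\text{-closeness at all levels }j\ge k\quad\Longrightarrow\quad\|Q_k-Q_k'\|_k\le C\delta.\tag{4}$$

Call a set *thin* if, for each fixed $\eta>0$, it is covered by $e^{o(N)}$ Euclidean balls of radius $\eta$.

**Lemma 2.** *The sets $\mathcal Y_k$ and $\mathcal L_k$ are thin. The set $\mathcal T_k$ is the union of a thin set and the ellipsoids $\mathcal O_j$, $j<k$.*

*Proof.* We use induction on $k$. The claim for $\mathcal T_k$ follows from the previous level.

A matrix of bounded Frobenius norm is within $Cm^{-1/2}$, in operator norm, of its rank-$m$ truncation. Its image of the unit ball therefore has covering numbers independent of $N$. So the thin part of $\mathcal T_k$ contributes a thin set to $\mathcal Y_k$.

For $\tau=E_j\Phi^\top t\in\mathcal O_j$ with $j<k$, we have $|t|\le C$ and
$$\tau_{[k]}v=\sum_\mu t_\mu\langle p_\mu,v\rangle\,a_k^\mu .$$
Each $p_\mu$ is a tensor product of bounded vectors, one of which is $\pi_jg_j(x^\mu)$. If $n_j=0$, then $\tau=0$. Otherwise Schur's bound for Hadamard products shows that the Gram matrix of the $p_\mu$ has norm at most $C\gamma$. The coefficients of the $a_k^\mu$ thus have $\ell^1$ norm at most $C\sqrt\gamma$.

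Maurey's lemma gives an $\eta$-net of size $\binom{2P+m}{m}$, with $m=\lceil C\gamma/\eta^2\rceil$. There is also a volumetric net of size $(C/\eta)^{M^L}$. By admissibility, the smaller has size $e^{o(N)}$. Hence $\mathcal Y_k$ is thin.

Finally, truncating the singular value decomposition of $\tau_{[k]}$ puts $\tau_{[k]}X$ within $Cm^{-1/2}$ of a sum $\sum_{i\le m}y_i\otimes v_i$. Here $y_i\in\mathcal Y_k$, and $v_i$ lies in the unit ball of $\mathcal F_k$. Since $n_k=o(N)$, the set $\mathcal L_k$ is thin. ∎

**Lemma 3.**

*(a) Euclidean balls of bounded radius have $o(1)$-nets of size $e^{o(N)}$, both in $\|\cdot\|_k$ and in $|\cdot|_k$.*

*(b) If $\Sigma$ is tame and $X$ has $m\le N$ independent $\mathcal N(0,\Sigma/N)$ columns, then $\mathbb E\|XX^\top-\frac mN\Sigma\|_k=o(1)$.*

*(c) If $Q$ is tame and $\xi$ is centered Gaussian with covariance $\preceq D_k(Q)/N$, then $\mathbb E|\xi|_k=o(1)$.*

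*Proof.* Compress matrices to $\mathcal A_k^*$, and let $G$ be a standard Gaussian symmetric matrix there. We first show
$$\mathbb E\|G\|_k=o(\sqrt N).\tag{5}$$
By polarization, it suffices to bound $\sup|\operatorname{Tr}G\rho|$ over $\rho=\tau_{[k]}\tau_{[k]}^\top$ with $\tau\in\mathcal T_k+\mathcal T_k$.

By Lemma 2, this family has a trace-norm $\eta$-net of size $e^{C_\eta N}$. The family is also thin, since each $\rho$ is within $Cm^{-1/2}$ of $\sum_{i\le m}y_iy_i^\top$ with $y_i\in\mathcal Y_k+\mathcal Y_k$. Approximate $\rho$ first in the trace-norm net, and then in a Frobenius $\eta'$-net of size $e^{o(N)}$. The Gaussian maximal inequality gives
$$\mathbb E\sup|\operatorname{Tr}G\rho|\le\eta\,\mathbb E\|G\|+C\eta'\sqrt{C_\eta N}+o(\sqrt N).$$
We have $\mathbb E\|G\|\le C\sqrt N$. Letting $N\to\infty$, then $\eta'\to0$, then $\eta\to0$ proves (5).

For (b), take an independent copy $X'$. Then $XX^\top-X'X'^\top=X_1X_2^\top+X_2X_1^\top$, where $X_{1,2}=(X\pm X')/\sqrt2$ are independent. Given $X_1$, this matrix is Gaussian with covariance $\preceq C\|X_1\|^2I/N$. Since $\mathbb E\|X_1\|\le C$, Jensen's inequality, comparison and (5) prove (b).

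For (c), comparison on $\mathcal A_{k+1}^*\otimes\mathcal B_{k+1}\supset\mathcal L_k$ reduces the claim to $\xi\sim\mathcal N(0,I/N)$. In that case $|\xi|_k^2=\max_{j\le k}\|X_jX_j^\top\|_j$, where $X_j$ is the restriction of $\xi_{[j]}$ to $\mathcal F_j$. It has $n_j=o(N)$ columns, so (b) applies.

Part (a) follows from dual Sudakov, using (5) and this last estimate. ∎

### A.4 A single layer

The next lemma transfers inputs between two matrices that are close only in the seminorm.

**Lemma 4.** *Let $Q,Q'$ be tame on $\mathcal A_{k+1}$, with one of them $\succeq C^{-1}I$. Suppose $\|Q-Q'\|_{k+1}\le\delta=o(1)$, and put $\epsilon=C\delta^{1/6}$.*

*(a) We have $(1-\epsilon)\Gamma_k(Q)\preceq\Gamma_k(Q')\preceq(1+\epsilon)\Gamma_k(Q)$.*

*(b) For every $\zeta$ there is $\zeta'$ with*
$$|\zeta'|\le(1+\epsilon)|\zeta|,\qquad u_k(Q',\zeta')=u_k(Q,\zeta),\qquad|c_k(Q',\zeta')-c_k(Q,\zeta)|_k\le\epsilon|\zeta| .$$

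*(c) For every $U$ with $\psi(U)\le B$ there is $U'$ with*
$$\psi(U')\le\psi(U),\qquad\|(Q'\otimes I)*U'-(Q\otimes I)*U\|_k\le\epsilon .$$

At $k=L$ we always have $Q=Q'=1$, and there is nothing to prove.

*Proof.* The set $\{(u_k(Q,\zeta),c_k(Q,\zeta)):|\zeta|\le1\}$ has support function
$$s_Q(t,\ell)=\big(|D_k(Q)^{1/2}(\Phi^\top t+\ell)|^2+T_1|t|^2\big)^{1/2}.$$
Let $|\ell|^*\in[0,\infty]$ be the support function of $\{c:|c|_k\le1\}$. It is the gauge of the closed convex hull of $\mathcal L_k$.

When $|\ell|^*$ is finite, $E_k(\Phi^\top t+\ell)$ lies in $(s_I(t,0)+|\ell|^*)\,\overline{\operatorname{conv}}\,\mathcal T_{k+1}$. Since $D_k(Q)=E_k(Q\otimes I)E_k$, this gives
$$|s_Q^2-s_{Q'}^2|\le\delta\,(s_I(t,0)+|\ell|^*)^2 .$$
If $Q\succeq C^{-1}I$, then $s_I(t,0)\le Cs_Q(t,\ell)+C|\ell|^*$. It follows, whichever matrix has the lower bound, that
$$s_Q\le(1+C\sqrt\delta)s_{Q'}+C\sqrt\delta\,|\ell|^*,$$
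and the same holds with $Q,Q'$ exchanged. Setting $\ell=0$ gives (a). The corresponding inclusion of closed convex sets gives (b).

For (c), put $\Sigma=Q\otimes I$, $\Sigma'=Q'\otimes I$ and $\mathcal U=\{U':\psi(U')\le\psi(U)\}$. Let $\mathcal K$ be the closed convex hull of the symmetric parts of $\tau_{[k]}\tau_{[k]}'^\top$, for $\tau,\tau'\in\mathcal T_k$. By the minimax theorem, it suffices to show that for each $\Lambda\in\mathcal K$, the quantity
$$\max_{U'\in\mathcal U}\operatorname{Tr}\Lambda(\Sigma*U')=\operatorname{Tr}\Lambda\Sigma+\chi(\Sigma*\Lambda),\qquad\chi(X):=\max_{U'\in\mathcal U}\operatorname{Tr}X(U'-I),$$
changes by at most $\epsilon$ when $\Sigma'$ replaces $\Sigma$.

The first term changes by at most $\delta$, since $\mathcal T_k\subset\mathcal T_{k+1}$. The function $\chi$ depends only on the spectrum and is $C$-Lipschitz in Frobenius norm.

The matrix $\Lambda$ is supported on $\mathcal A_k^*$, has bounded trace norm, and maps the unit ball into $C\,\overline{\operatorname{conv}}\,\mathcal Y_k$. Since $\mathcal Y_k\otimes o_k\subset\mathcal T_{k+1}$, we obtain $\|\Lambda(\Sigma-\Sigma')\Lambda\|\le C\delta$.

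Let $\Pi$ be the spectral projection of $\Lambda$ onto eigenvalues of modulus greater than $\eta$. Then
$$|\Lambda-\Pi\Lambda|\le C\sqrt\eta,\qquad\|\Pi(\Sigma-\Sigma')\Pi\|\le C\delta/\eta^2 .$$
By tameness, replacing $\Lambda$ by $\Pi\Lambda$ changes $\chi(\Sigma*\Lambda)$ and $\chi(\Sigma'*\Lambda)$ by at most $C\sqrt\eta$. The matrix $\Sigma*(\Pi\Lambda)$ has the same spectrum as $(\Pi\Sigma\Pi)*\Lambda$. Using $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$, the total change is at most $C(\sqrt\eta+\sqrt\delta/\eta)$. Take $\eta=\delta^{1/3}$. ∎

**Lemma 5.** *Condition on the chain above level $k$, and suppose $\hat Q=\hat Q_{k+1}$ is tame. Put $\hat\Sigma=\hat Q\otimes I$ and $\hat\Gamma=\Gamma_k(\hat Q)$. There is $\epsilon=o(1)$ with the following properties.*

*(a) If $\|W\|_k\le C$ and $\delta\le1$, then*
$$\mathbb P(\|\hat W_k-W\|_k\le\delta)\le\exp\Big(-(N-n_k)\inf\{\psi(U)/2:\|\hat\Sigma*U-W\|_k\le\delta+\epsilon\}\Big).$$

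*(b) If $\psi(U)\le B$, then $\mathbb P(\|\hat W_k-\hat\Sigma*U\|_k\le\epsilon)\ge e^{-N\psi(U)/2-o(N)}$.*

*(c) The density of $\hat u_k$ at $u$, restricted to the event $|\hat c_k-c|_k\le\delta$, is at most*
$$\det\hat\Gamma^{-1/2}\exp\Big(-\frac N2\inf\{|\zeta|^2:u_k(\hat Q,\zeta)=u,\ |c_k(\hat Q,\zeta)-c|_k\le\delta\}\Big).$$

*(d) For every $\zeta$, the density of $\hat u_k$ at $u_k(\hat Q,\zeta)$, restricted to the event $|\hat c_k-c_k(\hat Q,\zeta)|_k\le\epsilon$, is at least $\frac12\det\hat\Gamma^{-1/2}e^{-N|\zeta|^2/2}$.*

*Proof.* Part (a) is Cramér's bound. The factor $1-n_k/N$ is absorbed into $\epsilon$.

For (b), change the covariance of the vectors forming $\hat U_k$ to $U/N$. The relative entropy is at most $N\psi(U)/2$. Under the new law the event has probability $p=1-o(1)$, by Lemma 3(b). The entropy inequality bounds its original probability below by $\exp(-(N\psi(U)/2+\log2)/p)$.

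For (c) and (d), decompose $\hat\zeta_k$ into its component in the kernel of $u_k(\hat Q,\cdot)$ and the orthogonal component. The latter has squared norm $u^\top\hat\Gamma^{-1}u$ when $\hat u_k=u$. For (c), enclose the convex constraint on the kernel component in a half-space. For (d), apply the shift inequality and Lemma 3(c) to the kernel component. ∎

### A.5 Multiple hidden layers: proof of Theorem 1

**Step 1: covering the chain.** We claim that there is a list of $e^{o(N)}$ paths of cost at most $C$ with the following property. With probability at least $1-e^{-BN}$, the chain is tame and $o(1)$-close at every level to one listed path.

Suppose the chain is tame and close to a listed partial path above level $k$. By (4), Lemma 4 applies to $\hat Q_{k+1}$ and $Q_{k+1}$. Each exceptional event below has probability at most $e^{-BN}$. There are $O(L)$ of them, and $B$ is arbitrary.

By isoperimetry and Lemma 3(c), $\hat c_k$ is within $o(1)$ of some $c_k(\hat Q_{k+1},\zeta)$ with $|\zeta|\le C$. By Lemma 4(b), it is therefore within $o(1)$ of the set $\{c_k(Q_{k+1},\zeta'):|\zeta'|\le C\}$.

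Next, write the compression of $\hat W_k$ to $\mathcal A_k^*$ as $XX^\top$, with $X$ Gaussian. Isoperimetry and Lemma 3(b) give $X=X^0+X^1$, where
$$\|X^0X^{0\top}-\hat\Sigma\|_k=o(1),\qquad\|X^0\|\le C,\qquad|X^1|\le C.$$
Thus $\hat W_k$ is within $o(1)$ of a bounded Frobenius ball around $\hat\Sigma$. By Lemma 3(a), it lies in one of $e^{o(N)}$ seminorm balls of radius $o(1)$.

Discard the balls for which the infimum in Lemma 5(a) exceeds $B+1$. Their total probability is at most $e^{-BN}$. By Lemma 4(c), each remaining ball is within $o(1)$ of the set $\{(Q_{k+1}\otimes I)*U:\psi(U)\le2B+2\}$.

The two sets just obtained depend only on the partial path, and both have bounded Euclidean diameter. Lemma 3(a) gives nets of size $e^{o(N)}$ inside them. Extending each partial path by these nets proves the claim.

**Step 2: upper bound.** Fix a listed path $(W_k,c_k,Q_k)$ and write $\Gamma_k=\Gamma_k(Q_{k+1})$. Choose $\epsilon=o(1)$ larger than the sum of the closeness radius and the errors in Lemmas 4 and 5. Define
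$$\alpha_k=\min\{\psi(U)/2:\ \|(Q_{k+1}\otimes I)*U-W_k\|_k\le\epsilon\},$$
$$\beta_k(u)=\min\Big\{\tfrac12|\zeta|^2+\epsilon^{-1/2}|c_k(Q_{k+1},\zeta)-c_k|_k:\ u_k(Q_{k+1},\zeta)=u\Big\}.$$
The path's own input shows that $\alpha_k\le C$. If $\zeta$ is feasible in Lemma 5(c), then Lemma 4(b) gives
$$\beta_k(u)\le(1+C\sqrt\epsilon)\,|\zeta|^2/2+C\sqrt\epsilon .$$

Condition on a tame, close past. The inputs $\hat U_k$ and $\hat\zeta_k$ are independent. By Lemmas 4(a,c) and 5(a,c), the density of $\hat u_k$ at $u$, restricted to closeness at level $k$, is at most
$$e^{o(N)}\det\Gamma_k^{-1/2}\,e^{-N\alpha_k-\theta N\beta_k(u)},\qquad\theta=1-o(1).\tag{6}$$
This bound does not depend on the past, so the bounds multiply over $k$.

The function $\beta_k(u)-\frac12u^\top\Gamma_k^{-1}u$ is convex, since it is a partial minimum of a convex function of $\zeta$. Let $u^*$ minimize $\sum\beta_k(u_k)$ on the affine space $\sum u_k=y$, with value $\beta$. On that space,
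$$\sum\beta_k(u_k)\ge\beta+\frac12\sum(u_k-u_k^*)^\top\Gamma_k^{-1}(u_k-u_k^*).\tag{7}$$
Integrating the product of (6) is now a Gaussian convolution. The contribution of this path to $Z(V)$ is at most
$$e^{o(N)}\det\Big(\sum\Gamma_k\Big)^{-1/2}e^{-N\sum\alpha_k-\theta N\beta}.\tag{8}$$

If $\beta>2B$, this is at most $T^{-P/2}e^{-BN}$. Otherwise, take inputs $U_k^*$ and $\zeta_k^*$ attaining $\alpha_k$ and $\beta_k(u_k^*)$. They satisfy $|c_k(Q_{k+1},\zeta_k^*)-c_k|_k\le2B\sqrt\epsilon$.

Build a new path downward. At level $k$, use Lemma 4 to transfer $(U_k^*,\zeta_k^*)$ from $Q_{k+1}$ to the new matrix $Q_{k+1}'$. By (4), the two paths stay $o(1)$-close, so the construction continues to level $0$. The new path satisfies
$$u_k'=u_k^*,\qquad J'\le\sum\alpha_k+\beta+o(1),\qquad(1-o(1))\Gamma_k\preceq\Gamma_k'\preceq(1+o(1))\Gamma_k.\tag{9}$$
Hence (8) is at most $e^{-h(V)+o(N)}$.

Sum over the list. We have $|h(V)|\le CN$ with $C$ independent of $B$, so for large $B$ the discarded terms are negligible. Therefore $Z(V)\le e^{-h(V)+o(N)}$.

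**Step 3: lower bound.** Take a path attaining $h(V)$. Its cost $J$ is bounded. Modify the chain by replacing $\hat Q_k$ with $Q_k$ whenever $\hat Q_k$ is not tame. This changes $Z(V)$ by at most $T^{-P/2}e^{-BN}$, which is again negligible.

Let $v_0,\dots,v_L$ be independent $\mathcal N(0,\Gamma_k/N)$ vectors, conditioned on $\sum v_k=0$. Let $\xi_k$ be the least-norm solution of $u_k(Q_{k+1},\xi_k)=v_k$. Then $|\xi_k|^2=v_k^\top\Gamma_k^{-1}v_k$, and $\xi_k$ is centered Gaussian with covariance $\preceq I/N$ and rank at most $P$. By Lemma 3(c), there is a symmetric event $\mathcal G$ of probability at least $1/2$ on which
$$|\xi_k|\le C,\qquad|c_k(Q_{k+1},\xi_k)|_k=o(1)\qquad\text{for all }k.$$

Fix $v\in\mathcal G$, and suppose the chain is $o(1)$-close to the path above level $k$. Use Lemma 4 to transfer $(U_k,\zeta_k+\xi_k)$ to $\hat Q_{k+1}$, and apply Lemma 5(b,d). The density of $\hat u_k$ at $u_k+v_k$, restricted to $o(1)$-closeness at level $k$, is at least
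$$e^{-o(N)}\det\Gamma_k^{-1/2}\exp\Big(-\frac N2\big(\psi(U_k)+|\zeta_k+\xi_k|^2\big)\Big).$$
Multiplying over $k$ and integrating over $\mathcal G$ gives
$$Z(V)\ge e^{-o(N)}\det(\tilde K+T)^{-1/2}e^{-NJ}\;\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{-N\sum\langle\zeta_k,\xi_k\rangle}\big].$$
By symmetry, the expectation is at least $1/2$. We have proved
$$Z(V)=e^{-h(V)+o(N)},\tag{10}$$
uniformly on sets where $\sum\psi(V_k)$ is bounded.

**Step 4: the input-side parameters.** In dimension $d\le n$, the Wishart density is
$$z_N^{-1}e^{-N\psi(V)/2}(\det V)^{-(d+1)/2},\qquad z_N=(2e/N)^{dN/2}\,\boldsymbol\Gamma_d(N/2),$$
where $\boldsymbol\Gamma_d$ is the multivariate Gamma function. Stirling's formula gives $\log z_N=O(n^2\log N)=o(N)$. Hence $\mathbb Ee^{N\psi(\hat V_k)/4}=z_{N/2}/z_N=e^{o(N)}$. The event $\sum\psi(\hat V_k)>4B+1$ therefore has probability at most $e^{-BN}$.

The complementary set has volume at most $e^{O(n^2)}$, and on it the joint density is $e^{-N\sum\psi(V_k)/2+o(N)}$. With (10) and large $B$, this gives $Z\le e^{-\min H+o(N)}$.

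For the reverse inequality, integrate over the Frobenius ball of radius $1/N$ around the $V$-component of a minimizer. Its volume is $e^{-o(N)}$. With $U$ and $c$ fixed, $D$ changes on this ball by a relative error $O(1/N)$, so $H$ changes by $o(N)$. Thus $Z\ge e^{-\min H-o(N)}$. This proves Theorem 1 and Corollary 2. ∎

### A.6 Generalization: proof of Theorem 5

We may assume $\eta\le1$. Fix a large constant $s$, and append the rows $s\Phi_t$ to $\Phi$. The appended coordinates of $\sum\hat u_k$ are
$$\hat y_t=(sf_t+\sqrt T\,\xi)/\sqrt N,$$
where $\xi$ is standard Gaussian and independent of the weights. By (2), with probability at least $1-e^{-N}$,
$$|F(\sqrt N\hat y_t/s)-F(f_t)|\le C/s,$$
with $C$ independent of $s$.

Repeat Steps 1 and 2 for the enlarged data, constraining only the training coordinates of $\sum u_k$. Inequality (7) holds on this larger affine space. Let $y^*$ be the test part of $\sum u_k^*$, and let $\omega$ be the order parameter of the new path in (9).

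The kernel of this path on the enlarged data, plus $T$, has training block $\tilde K+T$ and Schur complement $s^2\Xi_\omega+T$. We combine this with (3), (6), (7) and (9). Given $V$, the unnormalized posterior law of $\hat y_t$ is bounded by a measure of negligible mass plus $e^{o(N)}$ terms of the form
$$\exp\Big(\frac N2\sum\psi(V_k)-H(\omega)-\frac N{2T}|y^*-s\Phi_tc|^2+o(N)\Big)\;\mathcal N\Big(y^*,\frac{s^2\Xi_\omega+T}{\theta N}\Big),$$
with $\theta=1-o(1)$.

By Step 4 and Theorem 1, the terms with
$$H(\omega)+\frac N{2T}|y^*-s\Phi_tc|^2>\min H+\eta N$$
have total posterior mass at most $e^{-\eta N+o(N)}$.

In each remaining term, $\omega$ is a near-minimizer, so $\|D\|\le C$ with $C$ independent of $s$. Under its Gaussian factor, $\sqrt N\hat y_t/s$ has the law of
$$\sqrt N\,y^*/s+\theta^{-1/2}\big(\Phi_tw+\sqrt T\,\xi'/s\big),\qquad w=(D^{-1}+\Phi^\top\Phi/T)^{-1/2}\xi'' .$$
Here $\xi'$ and $\xi''$ are independent standard Gaussians, each on a space of dimension at most $P_t$.

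Since $|w|+|\Phi w|\le C|\xi''|$, condition (2) makes $F$ a $C/\sqrt N$-Lipschitz function of $(\xi',\xi'')$. It also shows that the mean of $F$ is within $C/s+o(1)$ of $\int F\,d\nu_\omega$.

Choose $s$ so that the $C/s$ errors total less than $\eta/2$. Gaussian concentration bounds the probability of a further deviation of $\eta/4$ by $2e^{-\eta^2N/C}$. This outweighs all the factors $e^{o(N)}$. Summing the terms and integrating over $V$ proves the theorem. ∎

## B Limits of the one-sided theory and zero temperature

### B.1 Proof of Proposition 3

Take $\sigma=N_0=1$, $M=\lfloor(\varepsilon N)^{1/L}\rfloor$, $P=M^L$ and $Y=0$. Choose distinct inputs $x^\mu\in[1/2,1]$. Then $\|K_0\|\le P\le\varepsilon N$.

Choose the gate vectors $g(x^\mu)$ independently and uniformly in $\{\pm1\}^M$, and put $\rho_{\mu\nu}=g(x^\mu)^\top g(x^\nu)/M$. For $\mu\ne\nu$, we have $\mathbb E\rho_{\mu\nu}^{2j}\le(2j-1)!!\,M^{-j}$. By Markov's inequality, some realization satisfies
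$$|\rho|^2\le3(P+P^2/M)=o(N^2),\qquad|K_{GP}|^2\le CP .$$

At a minimizer of $H_{LS}$, the matrices $\Delta_k=Q_k-Q_{k+1}\otimes I$ have bounded Frobenius norm, and
$$\tilde K-K_{GP}=\sum_k\Phi(\Delta_k\otimes I)\Phi^\top .$$
The $k$-th term has trace norm at most
$$\sum_\mu(a_k^\mu)^\top(\Delta_k^2)^{1/2}a_k^\mu\le|\Delta_k|\,|\rho|=o(N).$$
The map $K\mapsto\log\det(K+T)$ is $1/T$-Lipschitz in trace norm on positive semidefinite matrices. Hence
$$\min H_{LS}\ge\tfrac12\log\det(K_{GP}+T)-o(N).$$

Now take $\mathcal S_0=\mathbb R$ and all other $\mathcal S_k=0$. This choice is admissible, because $\gamma\le\|\rho\|=o(N)$. Evaluate $H$ at $U=I$, $c=0$ and $V_1=1-t$, where $0<t\le1/2$. Then $D=(1-t)I$. Concavity of $\log\det$ and the bound $\psi(1-t)\le t^2$ give
$$\min H\le\tfrac12\log\det(K_{GP}+T)+\tfrac N2t^2-\tfrac t2\operatorname{Tr}K_{GP}(K_{GP}+T)^{-1}.$$
By Cauchy–Schwarz, the last trace is at least
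$$\frac{(\operatorname{Tr}K_{GP})^2}{|K_{GP}|^2+T\operatorname{Tr}K_{GP}}\ge\frac PC .$$
Choose a small fixed $t$ and apply Theorem 1. ∎

### B.2 Proof of Theorem 4

We mark the temperature by a subscript. Constants in this section are independent of $T\in[0,1]$.

**The partition function.** Lemma 1 with $\mathcal S=0$ gives
$$Z_T=\mathbb E\Big[\det(\hat K+T)^{-1/2}e^{-Y^\top(\hat K+T)^{-1}Y/2}\Big],\qquad\hat K=\Phi(\hat Q_1\otimes I)\Phi^\top .$$
Let $X$ be $N\times d$ with independent $\mathcal N(0,1/N)$ entries and $d\le(1-1/b)N$. For $0<\delta<1<A$, a net argument gives
$$\mathbb P(s_{\min}(X)\le\delta,\ \|X\|\le A)\le(3A/\delta)^d(C\delta)^N .$$
Apply this on each $\mathcal A_k^*$. For every $B$, the event $\Omega=\{\hat K\succeq C_B^{-1}I\}$ then has probability at least $1-e^{-BN}$. On $\Omega$, the integrands of $Z_T$ and $Z_0$ agree within a factor $e^{C_B'TN}$. Since $\mathbb E\operatorname{Tr}\hat K\le CN$, it also follows that $Z_T\ge e^{-CN}$.

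Off $\Omega$, both integrands are at most
$$\det\hat K^{-1/2}=(2\pi)^{-P/2}\int e^{-t^\top\hat Kt/2}\,dt .$$
For $A\ge1$, the region $|t|^2\le AN$ contributes at most $e^{CN}A^{P/2}e^{-BN}$ to the expectation off $\Omega$.

For the remaining region, condition on $\hat Q_{k+1}$. The variable $t^\top\Phi(\hat Q_k\otimes I)\Phi^\top t$ is its conditional mean times a convex combination of independent $\chi_N^2/N$ variables. Applying Jensen's inequality at each layer gives
$$\mathbb Ee^{-t^\top\hat Kt/2}\le\mathbb Ee^{-\lambda|t|^2/(2b)},$$
where $\lambda$ is a product of $L$ independent $\chi_N^2/N$ variables.

Put $q=(1-\frac1{2b})N$. Then $\mathbb E\lambda^{-q/2}\le e^{CN}$, and $e^{-x/2}\le(q/x)^{q/2}$ for $x>0$. In polar coordinates, the region $|t|^2>AN$ thus contributes at most $e^{CN}A^{-N/(4b)}$.

Choosing first $A$ and then $B$ large makes both contributions negligible. The same bounds justify the limit $T\downarrow0$ at fixed $N$, by dominated convergence. Therefore
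$$|\log Z_T-\log Z_0|\le CTN+o(N).$$

**The Hamiltonian.** The matrix $D$ is bounded below by the product of $\min(1,\lambda_{\min})$ over all $U_k$ and $V_k$. Also $\log\min(1,\lambda_{\min}(U))\ge-\psi(U)-1$. Hence
$$\tfrac12\log\det(\tilde K+T)\ge-\tfrac P2\sum_k\big(\psi(U_k)+\psi(V_k)\big)-CN .$$
Let $\Phi^+$ be the pseudoinverse of $\Phi$, which has norm at most $\sqrt b$. The choice $U=V=I$, $c=\Phi^+y$ shows that $\min H_T\le CN$.

Since $N-P\ge N/b$, minimizers satisfy the bounds of Section A.1 uniformly in $T$. They also satisfy $|y-\Phi c|\le C\sqrt T$.

Evaluating $H_T$ at a minimizer of $H_0$ gives $\min H_T\le\min H_0+CTN$. Conversely, take a minimizer of $H_T$ and add $\Phi^+(y-\Phi c)$ to $c$. This enforces the constraint and changes $D$ by a relative error $O(\sqrt T)$. Thus $\min H_0\le\min H_T+C\sqrt T\,N$.

Theorem 1 now gives, for every fixed $T\in(0,1]$,
$$\limsup_{N\to\infty}\frac1N\,\big|\log Z_0+\min H_0\big|\le C\sqrt T .$$
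Letting $T\to0$ completes the proof. ∎
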